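# Layered Hybrid Prices for Mobile Collaborative Internet Access with One Major Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**—When users tether for one another, an operator can quote a separate price on each downlink for each client. The resulting capacity-constrained price game may have no pure equilibrium, and a quantity game has been used in its place. We study the price game itself, for any number of fixed-rate users with arbitrary values above cost. One major operator with a single downlink faces a continuum of independently owned small downlinks.

If all costs are equal, or if demand is at least total capacity, we give an equilibrium in closed form. Under either condition, we prove that in *every* equilibrium the major operator earns exactly its marginal contribution to social welfare. We also construct an equilibrium when it can carry all demand and its rivals share a higher cost. With ample major capacity and a common, weakly higher rival cost, the constructions are exact equilibria of two finite games. One is a duopoly in which the rival's link capacity divides every user's rate.

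With equal costs in the continuum game, the major operator chooses the socially optimal capacity. If demand also exceeds the rivals' capacity, a ban on tethering fees weakly lowers every operator's profit and weakly raises the users' payoff, whichever equilibria are played. The quantity game gives the major operator's profit under that ban. It can understate the profit without the ban by a factor approaching the number of users.

## I. Introduction

### A. Background and Motivation

In mobile collaborative Internet access (MCA), neighboring devices pool their cellular connections over Wi-Fi. Zhang, Gao, Huang, and Honig [1] proposed that mobile network operators (MNOs) charge for this service through *hybrid prices*, which add a client-specific tethering fee to the access price. They showed that competing MNOs may have no pure price equilibrium. For that case they substituted a quantity competition game with one market-clearing price.

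What price-setting operators do in that case was left open. With one price per seller, the answer is the mixed equilibrium of Bertrand–Edgeworth theory. That theory ranks the sellers by price and starts from the seller at the top of the support. Hybrid prices are vectors and admit no such ranking. Changing one client's price also moves a rival's capacity between clients, so the clients are not separate markets.

This paper solves the game when one operator is large. The construction splits the users' values into horizontal layers and applies the same random draw to every layer.

### B. An Illustrative Example

**Example 1.** Three users value traffic at $(3,2,1)$ per unit and need rates $(2,1,1)$. The major MNO has capacity 4, its rival has one link of capacity 1, and costs are zero. In equilibrium the MNOs draw $z$ and $\xi$ independently and uniformly from $[0,1]$, and post the following prices.

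| User | Major MNO | Rival |
|---|---|---|
| 3 | $p_3=\min\{1,\frac{3}{4z}\}$ | $r_3=\frac{3}{4-\xi}$ |
| 2 | $p_2=p_3+\min\{1,\frac{2}{3z}\}$ | $r_2=r_3+\frac{2}{3-\xi}$ |
| 1 | $p_1=p_2+\min\{1,\frac{1}{2z}\}$ | $r_1=r_2+\frac{1}{2-\xi}$ |

The major MNO earns 6, the rival earns $23/12$, and the users keep $13/12$. Social welfare is 9 with the major MNO and 3 without it, so its profit equals its contribution. We will see that it earns 6 in every equilibrium, whereas the quantity game gives it 4.

The example raises three general questions.

1. Which hybrid prices are posted when operators must randomize?
2. Does the major MNO's profit depend on which equilibrium is played?
3. What does the quantity game predict correctly, and who gains from a ban on tethering fees?

### C. Contributions

Throughout, users have fixed rates and the major MNO has one downlink. Our base model, the *fringe game*, has a continuum of independent rival links.

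- *Layered Equilibrium.* Theorem 1 gives a closed-form, welfare-maximizing equilibrium of the fringe game. It covers all capacities if costs are equal, and all costs if demand is at least total capacity. Theorem 2 covers a major MNO with ample capacity whose rivals share a higher cost.
- *Finite Games.* Suppose the major MNO has ample capacity and the rivals share a weakly higher cost. Theorem 3 makes these equilibria exact in a duopoly with commensurate rates. It does the same for any number of rivals whose total capacity is at most each user's rate.
- *Profit in Every Equilibrium.* Theorem 4 determines the major MNO's profit in all equilibria of the fringe game, provided its cost advantage does not exceed an explicit threshold. With equal costs, capacity precommitment then yields the socially optimal capacity.
- *Free Tethering.* With equal costs and demand above rival capacity, Theorem 5 compares every equilibrium of the fringe game with fees to every equilibrium without them.

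Section II discusses earlier work and Section III states the model. Section IV constructs the equilibria. Sections V and VI give the results that hold in all equilibria. Proofs are in the Appendix.

## II. Related Works

### A. User-Provided Networks

Iosifidis *et al.* [2] design a bargaining scheme under which MCA users maximize their joint payoff. Zhang *et al.* [1] add the operators and analyze pure price equilibria. We keep their timing, client-specific prices, and cooperative users. Their utilities are strictly concave, while ours are linear up to a required rate. Neither class contains the other.

### B. Price Competition with Capacity Constraints

Mixed equilibria with one price per seller are studied in [3]–[6] for duopoly and in [7] for a mix of large and small firms. Anderson *et al.* [8] study pay-as-bid supply curves in one market. Each of our layers, taken alone, has the familiar single-price solution. Our contribution is to show that the stacked solution survives deviations that couple the layers.

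The closest work on customer-specific prices is spatial. Hamilton and Thisse [9] show that pure equilibria can fail to exist. Hunold and Muthers [10] construct mixed equilibria when customers differ in delivery cost. There, discrimination leaves profits unchanged and may benefit consumers. Our customers differ in value, and Theorem 5 gives a different comparison. Dana and Williams [11] study a shared capacity sold in successive markets. We know of no earlier solution of the simultaneous game with an arbitrary profile of values.

### C. Competition for a Single Buyer

Babaioff *et al.* [12] show that single-item sellers facing a submodular buyer earn their marginal contributions in a pure equilibrium. Lev *et al.* [13] show that multi-item sellers may have no pure equilibrium, and leave mixed equilibria for future work. Marginal-contribution payoffs also arise with nonlinear payment schedules [14], and their link to efficient investment is classical [15]. Theorem 4 obtains such a payoff with linear prices and no equilibrium refinement.

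We borrow virtual values from Myerson [16], and equal-revenue randomization as it appears in, for example, Gul [17]. We also use systematic sampling [18] and the standard device of breaking ties by shrinking margins (see [19]).

## III. System Model

### A. System Overview

There are $I$ users in one mesh. As in the competitive model of [1], Wi-Fi links are costless and unconstrained, so any downlink can serve any user. All prices and costs include cellular energy costs. We do not tie the number of downlinks to the number of users.

### B. Mobile Network Operators

The *major MNO* has one downlink of capacity $K>0$ and posts $p=(p_1,\dots,p_I)$. The rival downlinks have total capacity $k>0$, and each posts its own vector $r=(r_1,\dots,r_I)$. Differences between the entries of a vector are tethering fees. We consider three market structures.

- **Fringe game.** The rival links form a continuum $\xi\in[0,k)$, each with its own owner.
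- **Duopoly game.** One rival owns $J$ links of capacity $C=k/J$. Every user's rate is a multiple of $C$.
- **Small-rivals game.** There are finitely many rival links with arbitrary capacities and owners. Every user's rate is at least $k$.

In the two finite games we always assume that the major MNO has *ample* capacity, meaning that $K$ is at least total demand.

Each link has a constant unit cost, lower than every user's value. We subtract the highest cost from all values, prices, and costs. All costs are then at most zero, and we write the major MNO's cost as $-\gamma$ with $\gamma\ge0$. Posted prices lie in a fixed compact interval containing all costs and values.

### C. Mobile Users

User $i$ consumes at most $d_i>0$ and values each unit at $v_i$, where $v_1\ge\dots\ge v_I>0$. Leaving a link idle is treated as option $I+1$, whose value and prices are zero.

*Layer* $l$ has height $\delta_l=v_l-v_{l+1}$ and demand $D_l=d_1+\dots+d_l$. Define

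$$a_l=\min\{K,(D_l-k)^+\},\qquad m_l=\min\{K,D_l\},\qquad \beta_l=a_l/m_l. \tag{1}$$

Thus $a_l$ is what the major MNO can sell in layer $l$ after all rivals have sold, and $m_l$ is what it can sell ahead of them.

Let $D(w)=\sum_{v_i>w}d_i$. The largest utility obtainable from capacity $q$ is $W(q)=\int_0^\infty\min\{q,D(w)\}\,dw$. The utility added by the major MNO is

$$V^*=W(K+k)-W(k)=\sum_l\delta_la_l. \tag{2}$$

### D. Two-Stage Game

In Stage I, all MNOs post prices simultaneously. In Stage II, the users buy $x_i\ge0$ from the major MNO and divide each rival link among the $I+1$ options. Let $y_i$ be the rival traffic to user $i$. An allocation is *feasible* if $\sum_ix_i\le K$ and $x_i+y_i\le d_i$. It is *optimal* if it maximizes the users' total utility minus payments. We write

$$X_l=\sum_{i\le l}x_i,\qquad N_l=\sum_{i\le l}y_i.$$

## IV. Competitive MNOs: Layered Equilibrium

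### A. Users' Decisions in Stage II

**Lemma 1.** *A feasible allocation is optimal if and only if there are effective prices $\pi_1,\dots,\pi_I$, with $\pi_{I+1}=0$, and a number $\lambda\ge0$ such that:*

*(a) $\pi_i\le v_i$, with equality if $x_i+y_i<d_i$;*

*(b) $\pi_i\le p_i+\lambda$, with equality if $x_i>0$, and $\lambda=0$ if $X_I<K$;*

*(c) almost every rival link uses only its best options, namely those $s$ that maximize $\pi_s-r_s$.*

We use two consequences repeatedly. First, $p\cdot x\le\pi\cdot x$. Second, a feasible allocation satisfying (a) and (c) is optimal when the major MNO posts $\pi$.

### B. MNOs' Price Competition in Stage I

In a finite game, an equilibrium is a mixed Nash equilibrium under a measurable rule that selects an optimal allocation. A fringe link is too small to move the effective prices, which gives the following definition.

**Definition 1.** An equilibrium of the fringe game consists of measurable price vectors $r(\xi)$ and a random *state*. The state comprises $p$, an optimal allocation, and effective prices $\pi$ for it. We require that:

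1. almost surely, no price vector and no allocation optimal for it give the major MNO a larger profit;
2. for almost every $\xi$, no other price vector and no choice among its best options at $\pi$ give link $\xi$ a larger expected profit.

Letting the deviator resolve ties loses no generality. Suppose it multiplies all its margins by $1-\varepsilon$. Adding the users' optimality inequalities before and after this change shows that it secures $1-\varepsilon$ times its best-case profit, however ties are resolved.

Call the rivals' prices *layered* if

$$r_i(\xi)=\sum_{l\ge i}f_l(\xi), \tag{3}$$

where each $f_l:[0,k]\to[0,\delta_l]$ is nondecreasing, is continuous on $[0,k)$, and has $f_l(k)=\delta_l$. Call an allocation *sorted* if link $\xi$ serves the first user $l$ with $N_l>\xi$, and is idle when there is no such user.

**Proposition 1 (Verification).** *Fix layered rival prices in the fringe game and a measurable family of feasible sorted allocations indexed by $z\in(0,1]$. Put*

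$$p_i(z)=\sum_{l\ge i}f_l(N_l(z)),\qquad \phi_i(z)=\frac{d}{dz}\big[zp_i(z)\big],\qquad\phi_{I+1}=0. \tag{4}$$

*Suppose that:*

- *(V1) $p_i(z)=v_i$ whenever user $i$ is not fully served;*
- *(V2) each of these allocations maximizes $\sum_lf_l(N_l)X_l+\gamma X_I$ over all feasible allocations;*
- *(V3) $p$ is Lipschitz, $p(1)=r(0)$, and for almost every $z$, option 1 and each link's assigned option maximize $\phi_s(z)$;*
- *(V4) rival links with negative cost are never idle.*

*Then drawing $z$ uniformly gives an equilibrium. The major MNO earns the maximum in (V2), and each unit of rival capacity has expected revenue $r_1(0)$.*

Layered prices put a ceiling on every effective price, so (V2) rules out all deviations by the major MNO. A rival link faces a screening problem with one-dimensional type $z$ and virtual values $\phi$, which (V3) solves.

**Theorem 1 (Closed Form).** *In the fringe game, suppose that all costs are equal or that $D_I\ge K+k$. Let $z$ be uniform on $(0,1]$. The prices*

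$$p_i(z)=\sum_{l\ge i}\delta_l\min\Big\{1,\frac{\beta_l}{z}\Big\},\qquad r_i(\xi)=\sum_{l\ge i:\ a_l>0}\frac{\delta_la_l}{\min\{K,D_l-\xi\}} \tag{5}$$

*form an equilibrium whose allocation maximizes social welfare. The major MNO earns $V^*+\gamma a_I$. Each unit of rival capacity has expected revenue $\sum_l\delta_l\beta_l$.*

For ample $K$, formula (5) has a simple reading. Let $\zeta(s)$ be the lowest price that clears the rivals' capacity alone against a fraction $1-s$ of every user's demand. Then

$$p_i(z)=\frac1z\int_0^z\min\{v_i,\zeta(s)\}\,ds.$$

The major MNO charges an average of the competitive prices of markets from which it is absent.

### C. A Major MNO with a Cost Advantage

Put $A_l=\delta_la_l$.

**Theorem 2.** *In the fringe game, let $K\ge D_I$ and $\gamma>0$, and let all rival links have cost zero.*

*(i) If $\gamma k\ge V^*$, there is an equilibrium in which every price is zero and the major MNO serves all demand.*

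*(ii) If $\gamma k<V^*$, define*

$$B_l(\xi)=\min\Big\{A_l,\Big(V^*-\gamma(k-\xi)-\sum_{j<l}A_j\Big)^+\Big\}. \tag{6}$$

*For $\xi<k$, let $f_l(\xi)=B_l(\xi)/(D_l-\xi)$ if $A_l>0$, and $f_l(\xi)=0$ otherwise. The rival prices (3) and the price path in Appendix D form an equilibrium. The major MNO earns $V^*+\gamma(D_I-k)$, and each unit of rival capacity earns $\sum_lB_l(0)/D_l$.*

Case (i) is pricing at the rivals' cost, called depressed monopoly in [1]. In case (ii), the major MNO earns more by conceding traffic.

### D. Finitely Many Links

**Theorem 3.** *Let $K\ge D_I$ and $\gamma\ge0$, and let all rival links have cost zero. Let the major MNO play as in Theorem 1 or Theorem 2. The following are exact equilibria with the same expected profits.*

*(i) In the duopoly game, the rival draws one uniform $\omega\in[0,1)$ and posts $r((j-1+\omega)C)$ on link $j$.*

*(ii) In the small-rivals game, each link posts $r(\xi)$ for an independent uniform $\xi\in[0,k)$.*

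*On the equilibrium path, users resolve ties as in the construction. Elsewhere they may resolve ties arbitrarily.*

## V. Competitive MNOs: Profit in Every Equilibrium

Other equilibria need not be layered. For instance, the major MNO might randomize over which client pays most. This cannot change its profit.

**Theorem 4 (Unique Profit).** *Consider the fringe game or the small-rivals game, with any link costs such that*

$$\gamma(m_I-a_I)\le V^*. \tag{7}$$

*In every equilibrium, the major MNO earns exactly $V^*+\gamma a_I$.*

Condition (7) holds if costs are equal or if $D_I\ge K+k$. In both cases, $V^*+\gamma a_I$ is the major MNO's marginal contribution to maximum social welfare. The condition also holds in Theorem 2(ii).

The proof replaces the classical highest price by the largest *discount* that a client ever receives relative to the dearest client. In states near that discount, rival links could profit by steering their capacity to the dearest client, so few of them compete for the discounted one. The major MNO would then raise the discounted price, unless it already equals the client's value. Hence, in the highest-price states, almost all rival capacity serves the dearest clients and the major MNO gets what remains.

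Combining (2) with Theorems 1 and 4 gives the following.

**Corollary 1 (Capacity Choice).** *Consider the fringe game with equal costs. Suppose the major MNO first publicly chooses $K>0$ at cost $c(K)$. Every pricing subgame has an equilibrium. In every subgame perfect equilibrium, the chosen $K$ maximizes $W(K+k)-c(K)$.*

With one price per seller, capacity precommitment leads to Cournot quantities [4]. Here it leads to the socially optimal capacity.

## VI. Free Tethering and Quantity Competition

Under *free tethering*, each link must quote the same price to all clients. For comparison, let

$$V^Q=\max_l v_la_l.$$

This is the major MNO's best profit in the quantity game when the rivals produce $k$ and traffic sells at the highest clearing price.

**Theorem 5.** *Consider the fringe game or the small-rivals game, with equal costs and $D_I>k$. Take any equilibrium with hybrid prices and any equilibrium with free tethering.*

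*(i) The major MNO earns $V^*$ in the first and $V^Q$ in the second. Moreover $V^Q\le V^*\le I\,V^Q$, and the factor $I$ cannot be reduced.*

*(ii) Almost every rival link earns at least as much in the first as in the second.*

*(iii) The users' expected total payoff is at most as large in the first as in the second.*

In Example 1, a ban on fees cuts the major MNO's profit from 6 to 4. It cuts the rival's profit from $23/12$ to at most $4/3$, and raises the users' payoff from $13/12$ to at least $5/3$.

## VII. Conclusion

For fixed-rate users and one major operator, we constructed equilibria of the hybrid price game under the cost conditions of Theorems 1–3. We also determined the major operator's profit in all equilibria covered by Theorem 4. With equal costs, the quantity game gives its profit under free tethering and can be far from its profit under hybrid prices.

Three questions remain open. We do not treat strictly concave utilities. We do not solve the finite game when the major operator's capacity is also scarce. We do not prove that the rivals' profit is the same in all equilibria.

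## Appendix

### A. Proof of Lemma 1

Attach multipliers $v_i-\pi_i\ge0$ to the constraints $x_i+y_i\le d_i$, and $\lambda\ge0$ to $X_I\le K$. The problem is linear, and the zero allocation satisfies these finitely many constraints strictly. Lagrangian duality therefore applies. The Lagrangian separates across links, and its optimality and complementary slackness conditions are (a)–(c). ∎

Each $\pi_i$ either equals $v_i$ or lies between a posted price and $v_i$. Thus $\pi$ is itself an admissible price vector.

### B. Proof of Proposition 1

**Lemma 2.** *Against layered prices, any optimal allocation and its effective prices satisfy $\pi_i\le\sum_{l\ge i}f_l(N_l)$.*

*Proof.* Fix $\varepsilon>0$ and put $\rho_l=f_l(\min\{N_l+\varepsilon,k\})$. We prove $\pi_i\le\sum_{l\ge i}\rho_l$ by downward induction from $\pi_{I+1}=0$.

If $N_i+\varepsilon\ge k$, the right side is $v_i$, and Lemma 1(a) applies. Otherwise, the links in $[0,N_i+\varepsilon]$ have more capacity than $N_i$. A positive measure of them therefore use some option $j>i$. For such a link, Lemma 1(c) gives

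$$\pi_i-\pi_j\le r_i(\xi)-r_j(\xi)=\sum_{i\le l<j}f_l(\xi)\le\sum_{i\le l<j}\rho_l.$$

This completes the induction. Now let $\varepsilon\downarrow0$. ∎

**Lemma 3.** *Let $p(z)$ be Lipschitz. Suppose $(y(z),R(z))$ is a measurable maximizer of $p(z)\cdot y-R$ over a fixed compact set containing $(0,0)$, with value $U(z)\ge0$. Then*

$$\int_0^1R(z)\,dz=\int_0^1\phi(z)\cdot y(z)\,dz-U(1). \tag{8}$$

*Proof.* The function $U$ is Lipschitz, and $U'=p'\cdot y$ wherever $U$ and $p$ are differentiable. Hence $R=p\cdot y-U=\phi\cdot y-(zU)'$ almost everywhere. Integrate. ∎

*Users.* With $\pi=p(z)$, option $i$ of link $\xi$ has surplus $\sum_{l\ge i}[f_l(N_l)-f_l(\xi)]$. The terms are nonnegative when $N_l>\xi$ and nonpositive otherwise. The sorted assignment is therefore a best option. Together with $p(z)\le v$ and (V1), this verifies Lemma 1 with $\lambda=0$.

*Major MNO.* For any price vector and any optimal allocation, Lemma 2 bounds its profit by

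$$\pi\cdot x+\gamma X_I\le\sum_lf_l(N_l)X_l+\gamma X_I.$$

By (4) and (V2), every $p(z)$ attains the maximum of the right side.

*Rival links.* Apply Lemma 3 to the options of one unit of capacity. Any price vector yields revenue at most $\int_0^1\max_s\phi_s\,dz$. By (V3), this equals $p_1(1)=r_1(0)$. The vector $r(\xi)$ attains the bound, because its option maximizes $\phi$ and $r(\xi)\ge p(1)$ gives $U(1)=0$. By (V4), it also minimizes expected cost. ∎

### C. Proof of Theorem 1

For $\xi<k$, let $f_l(\xi)=\delta_la_l/\min\{K,D_l-\xi\}$ if $a_l>0$, and $f_l(\xi)=0$ otherwise. With $f_l(k)=\delta_l$, these prices are layered. Put $Q_l=\min\{D_l,K+k\}$ and

$$X_l(z)=\max\{a_l,zm_l\},\qquad N_l(z)=Q_l-X_l(z)=\min\{k,\,Q_l-zm_l\}.$$

The last equality uses $Q_l-a_l=\min\{D_l,k\}$. Both sequences are nonnegative and nondecreasing in $l$. Also $X_I\le K$ and $N_I\le k$. They define a feasible sorted allocation that serves the most valuable $Q_I$ units, which maximizes welfare under either hypothesis.

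If $a_l>0$, then $\min\{K,D_l-N_l\}=X_l$. If $a_l=0$, then $N_l<k$. In both cases,

$$f_l(N_l(z))=\delta_la_l/X_l(z)=\delta_l\min\{1,\beta_l/z\}.$$

So (4) agrees with (5). We now check the four conditions.

*(V1).* If user $i$ is not fully served, then $D_i>K+k$. Thus $\beta_l=1$ for all $l\ge i$, and $p_i=v_i$.

*(V2).* Every feasible allocation has $0\le X_l\le\min\{K,D_l-N_l\}$, so $f_l(N_l)X_l\le\delta_la_l$. This includes the case $a_l=0$ and $N_l=k$, where $X_l=0$. Also $\gamma X_I\le\gamma a_I$, because $\gamma=0$ or $a_I=K$. Our allocations attain all these bounds.

*(V3).* The path is Lipschitz, $p(1)=r(0)$, and

$$\phi_i(z)=\sum_{l\ge i}\delta_l\mathbf 1\{z<\beta_l\}\le\phi_1(z).$$

If link $\xi$ has option $i$, then $N_l\le\xi<k$ for every $l<i$. For each such $l$, either $a_l=0$ or $X_l>a_l$, so $z>\beta_l$. Hence $\phi_i=\phi_1$.

*(V4).* Either all costs are zero, or $D_I\ge K+k$ and $N_I=k$. ∎

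### D. Proof of Theorem 2

*Part (i).* Take $f_l=0$ on $[0,k)$. By Lemma 2, a deviation earns the major MNO at most $\gamma D_I$ if $N_I<k$. If $N_I=k$, it earns at most $V^*+\gamma(D_I-k)\le\gamma D_I$. It earns $\gamma D_I$ at price zero. At $\pi=0$, no rival link can earn a positive profit.

*Part (ii).* The functions $B_l$ are continuous and nondecreasing, with $B_l(k)=A_l$ and

$$\sum_lB_l(\xi)=V^*-\gamma(k-\xi)>0.$$

For $\xi<k$, let $\ell(\xi)$ be the first layer with $B_\ell(\xi)<A_\ell$. It is nondecreasing in $\xi$, and $D_\ell>k$. Layers $l>\ell$ have $B_l=0$, and $B_\ell$ has right derivative $\gamma$.

**The path.** Define $q(\xi)\in(\xi,D_\ell)$ by

$$\sum_{l:\,A_l>0}\frac{B_l(\xi)(D_l-q)^+}{(D_l-\xi)^2}=\frac{\gamma(q-\xi)}{D_\ell-\xi}. \tag{9}$$

The left side minus the right side is strictly decreasing in $q$, positive at $q=\xi$, and negative at $q=D_\ell$. So $q(\xi)$ exists and is unique.

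For fixed $q\in(\xi,D_\ell)$, increasing $\xi$ raises the left side and lowers the right side. Hence $q(\xi)$ is nondecreasing. The first layer with $A_l>0$ has $B_l(0)>0$ and $D_l>k$. Its term in (9) keeps $q(\xi)-\xi$ bounded away from zero.

Use the time $s=-\log z$. Let $\xi(s)$ be the inverse of $s(\xi)=\int_0^\xi du/(q(u)-u)$. It reaches $k$ at a finite time $s_*$. Put $\hat q(s)=q(\xi(s))$ for $s<s_*$, and $\hat q(s)=D_I$ afterward. Define

$$n_l(s)=\int_0^s e^{u-s}\min\{D_l,\hat q(u)\}\,du,\qquad N_l=\min\{k,n_l\},\qquad X_l=D_l-N_l.$$

Then $0\le N_l-N_{l-1}\le d_l$, so this is a feasible sorted allocation that serves all demand. The major MNO's prices are given by (4). Conditions (V1) and (V4) are immediate.

Each $n_l$ is nondecreasing in $s$, because $\hat q$ is. It reaches $k$ in finite time if $D_l>k$, and stays below $k$ otherwise. Thus $p$ is Lipschitz in $s$ and eventually constant, hence Lipschitz in $z$. Also $p(1)=r(0)$.

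Call layer $l$ *free* at time $s$ if $D_l\le\hat q(s)$, and *tied* otherwise. A free layer stays free. A tied layer has $n_l=\xi(s)$, since both solve $n'=\hat q-n$ from zero. Before $s_*$, all layers $l\ge\ell$ are tied, so $N_I=\xi(s)$.

A free layer has $B_l(N_l)=A_l$. To see this, let $s_l$ be the time at which it becomes free, so that $n_l(s_l)=\xi(s_l)$. If $s_l=s_*$, then $N_l=k$. Otherwise $D_l\le q<D_\ell$ just after $s_l$, so $l<\ell$ there. Continuity gives $B_l(\xi(s_l))=A_l$, and monotonicity gives the claim.

**(V2).** Every feasible allocation satisfies

$$\sum_lf_l(N_l)X_l+\gamma X_I\le\sum_lB_l(N_l)+\gamma(D_I-N_I)\le V^*+\gamma(D_I-k),$$

where the second step uses $N_l\le N_I$. On our path, $B_l(N_l)=B_l(N_I)$ for both tied and free layers. Both steps are then equalities.

**(V3).** Write $\phi_i=\sum_{l\ge i}\psi_l$, where $\psi_l=f_l(N_l)-\frac{d}{ds}f_l(N_l)$. Layers with $A_l=0$ have $\psi_l=0$. For the others, at almost every time:

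- A free layer with $N_l<k$ has $n_l'=D_l-n_l$, so $\psi_l=0$.
- A layer with $N_l=k$ has $\psi_l=\delta_l$.
- A tied layer has
$$\psi_l=\frac{B_l(\xi)(D_l-q)}{(D_l-\xi)^2}-\mathbf 1\{l=\ell\}\frac{\gamma(q-\xi)}{D_\ell-\xi}.$$

After $s_*$, all layers are free and all $\psi_l\ge0$. A link with option $i$ has $N_l<k$ for every $l<i$. Hence $\phi_i=\phi_1=\max\phi$.

Before $s_*$, equation (9) gives $\phi_1=0$. Since $\psi_l\ge0$ for $l<\ell$ and $\psi_l=0$ for $l>\ell$, every $\phi_i\le0$. The idle option attains this maximum. If a link serves user $i$, each layer $l<i$ has $N_l<N_I$ and is therefore free. Hence $\phi_i=0$. Proposition 1 now applies. ∎

### E. Proof of Theorem 3

*Duopoly.* Assign link $j$ as the fringe link $(j-1+\omega)C$ is assigned. In a sorted allocation, the links serving user $i$ form a half-open interval of length at most $d_i$. This interval contains at most $d_i/C$ sample points, so the sampled assignment is feasible.

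On the path, let the major MNO serve the remaining demand. Lemma 1 holds with $\pi=p(z)$, and expected profits are those of the fringe game. If several draws give the same posted prices, average their allocations.

Suppose the major MNO deviates to $p'$. The fringe market has a sorted optimal allocation for $p'$. Indeed, for given loads, sorting minimizes the payment in every layer, because $f_l$ is nondecreasing. Sample this allocation, and let the major MNO serve the remaining demand of users with $p_i'<v_i$. This shows that the users' expected optimal payoff in the duopoly is at least the fringe optimum.

Conversely, averaging the users' actual choices over $\omega$ gives a feasible fringe allocation with that expected payoff. This average is therefore optimal in the fringe market. By Definition 1, the deviation is unprofitable.

Suppose the rival deviates on any of its links. Since $p(z)\le v$ and $K\ge D_I$, the users choose rival flows to maximize $p(z)\cdot y$ minus the payment to the rival. The feasible set of flows does not depend on $z$, and their total is at most $k$. Lemma 3 bounds the rival's expected revenue by $k\int_0^1\max_s\phi_s\,dz=k\,r_1(0)$. This is its equilibrium profit. In Theorem 2(i), the same argument applies with $p\equiv0$.

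*Small rivals.* The claim follows from the next lemma, with each link assigned on the path as its drawn index is.

**Lemma 4.** *In the small-rivals game, replace each link by an interval of fringe links with the same total capacity and cost. Distribute their price vectors according to that link's mixed strategy. Given $p$, use effective prices $\pi_i=\min\{p_i,v_i\}$ and average the allocation over the rivals' draws. The original profile is an equilibrium if and only if the result satisfies Definition 1.*

*Proof.* Assign each link to a best option at $\pi$, and let the major MNO fill the demand of users with $p_i\le v_i$. This is feasible because $k\le\min_id_i$ and $K\ge D_I$. Thus $\pi$, with $\lambda=0$, is dual optimal for every draw of the rivals' prices. Every optimal allocation satisfies Lemma 1 with this $\pi$, and so does the average.

The major MNO's expected profit from any $p$ is therefore its profit in an optimal fringe allocation. A link's best options depend only on $p$ and its own prices, so a rival's problem separates across its links. Shrinking margins lets each deviator approach its best-case profit. The two sets of equilibrium conditions coincide. ∎

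### F. Proof of Theorem 4

By Lemma 4, it suffices to treat the fringe game. By Definition 1, the major MNO earns the same profit $V$ in almost every state. It could post $\pi$ and keep the allocation, so $V=\pi\cdot x+\gamma X_I$ almost surely.

If it posts $v$, the users are indifferent about its traffic. It can then serve the most valuable demand that the rivals leave, which gives $X_l=\min\{K,D_l-N_l\}\ge a_l$. Hence $V\ge V^*+\gamma a_I$.

Suppose this inequality is strict. Let $t=\max_{i\le I}\pi_i$ and $T=\operatorname{ess\,sup}t$. By (7), $V>\gamma m_I$. Since $X_I\le m_I$, almost surely

$$t\ge t_0:=V/m_I-\gamma>0.$$

Integrals without a variable are taken over rival capacity. For capacity assigned to option $s$, let $u=\pi_s-r_s$ be its surplus and let $g=t-\pi_s\ge0$. Idle capacity has $g\ge t_0$. We will find states in which $\int g$ is arbitrarily small.

For each option $j$, let $\Gamma_j=\operatorname{ess\,sup}(t-\pi_j)$, which is finite. Fix $j$ with $\Gamma_j>0$ and take $0<\eta<\Gamma_j/2$. Define

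$$h=(t-\pi_j-\Gamma_j+\eta)^+\le\eta,\qquad \sigma=u-(\pi_j-r_j)\ge0,$$

$$M_j=\int\mathbf 1\{\sigma<h\},\qquad G_j=\int g\,\mathbf 1\{\sigma<h\}.$$

**Step 1: A deviation by the links.** Let a link cap all its prices at $b=r_j+\Gamma_j-\eta$.

If $\sigma\ge h$, then $t-b\le u$. Its old options remain best, at unchanged prices.

If $\sigma<h$, then $t-b=u+h-\sigma>u$, so it sells at price $b$. Its revenue changes by

$$b-(\pi_s-u)=g-(h-\sigma)\ge g-\eta.$$

Any additional traffic has nonpositive cost. The deviation is unprofitable for almost every link, so integration gives

$$\mathbb E[G_j]\le\eta\,\mathbb E[M_j]. \tag{10}$$

**Step 2: A deviation by the major MNO.** Let $j\le I$, and consider a state with $0<h\le v_j-\pi_j$. By Lemma 1(a), user $j$ is fully served.

Put $\mu=\min\{M_j,d_j\}$. Capacity already serving $j$ has $\sigma=0$, so $y_j\le\mu$. Select rival capacity $\mu$ with the smallest values of $\sigma$, including all capacity already serving $j$. Let $h'=h$ if $M_j\le d_j$. Otherwise let $h'\le h$ be the essential supremum of the selected values of $\sigma$. Selected capacity has $\sigma\le h'$, and the rest has $\sigma\ge h'$.

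Raise $\pi_j$ by $h'$ and move the selected capacity to $j$. Let the major MNO sell $d_j-\mu$ to user $j$ and replace the traffic withdrawn from other users. No user's consumption changes. The major MNO's total sales fall by the selected capacity that was idle, which is at most $G_j/t_0$.

Conditions (a) and (c) of Lemma 1 still hold. The major MNO can therefore obtain this allocation by posting the new $\pi$. Its profit changes by at least

$$h'(d_j-\mu)+\int_{\rm selected}(\pi_s-\pi_j)-\frac{\gamma G_j}{t_0}.$$

This change cannot be positive. Since $\pi_s-\pi_j=(t-\pi_j)-g$ and $t-\pi_j>\Gamma_j/2$, we obtain

$$(1+\gamma/t_0)\,G_j\ge h'(d_j-\mu)+\mu\Gamma_j/2.$$

The right side is positive, because $\mu=0$ implies $h'=h>0$. Also $\mu\ge M_j\min\{1,d_j/k\}$. Thus, in such a state,

$$G_j>0\quad\text{and}\quad G_j\ge\kappa_jM_j, \tag{11}$$

for a constant $\kappa_j>0$ that depends on neither $\eta$ nor the state.

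**Step 3: The highest-price states.** Let $E_j=\{t>v_j+\Gamma_j-\eta\}$. Outside $E_j$, either $h=0$ and $M_j=0$, or Step 2 applies. Hence

$$\mathbb E[M_j]\le\mathbb E[G_j]/\kappa_j+k\Pr(E_j).$$

For $\eta<\kappa_j/2$, inequality (10) gives

$$\mathbb E[G_j]\le2\eta k\Pr(E_j). \tag{12}$$

By the definition of $\Gamma_j$, the event $h>0$ has positive probability. If $\Pr(E_j)=0$, then (11) would contradict (12). So $\Pr(E_j)>0$ for all small $\eta$, which implies $\Gamma_j\le T-v_j$. The reverse inequality follows from $\pi_j\le v_j$. Therefore

$$E_j=E:=\{t>T-\eta\},$$

an event that does not depend on $j$.

For the idle option, $\Gamma_{I+1}=T$ and $M_{I+1}=0$ outside $E$. In that case (12) follows directly from (10).

On $E$, we have $h\ge t-T+\eta>0$ for every $j$ with $\Gamma_j>0$. All capacity assigned to such an option $j$ is then counted in $G_j$. Capacity assigned to an option with $\Gamma_j=0$ has $g=0$. Summing (12) over the options yields

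$$\mathbb E\Big[\int g\ \Big|\ E\Big]\le2\eta k(I+1). \tag{13}$$

**Step 4: The profit in those states.** For $0\le w<t$, let $x(w)$ and $y(w)$ be the major and rival traffic to users with $\pi_i>w$. These users have $v_i>w$, so

$$x(w)\le\min\{K,D(w)-y(w)\}\le\min\{K,(D(w)-k)^+\}+k-y(w).$$

Moreover $\int_0^t(k-y(w))\,dw=\int(t-\pi_s^+)\le\int g$. It follows that

$$\pi\cdot x\le\int_0^tx(w)\,dw\le V^*+\int g.$$

Similarly, $X_I$ is at most $a_I$ plus the idle capacity, and the idle capacity is at most $t_0^{-1}\int g$. Almost surely, then,

$$V\le V^*+\gamma a_I+(1+\gamma/t_0)\int g.$$

Condition on $E$, apply (13), and let $\eta\downarrow0$. This gives $V\le V^*+\gamma a_I$, a contradiction. ∎

### G. Proof of Theorem 5

The proof of Lemma 4 also applies when price vectors must be constant across users. We therefore treat the fringe game. All costs are zero. In any equilibrium, almost all links earn the same profit per unit, since they solve the same problem. Call it $\tau_F$ under free tethering and $\tau_H$ under hybrid prices.

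**The major MNO.** Let $V_F$ be its profit under free tethering. It can post $v_l$ and fill the demand that the rivals leave among users $1,\dots,l$. Hence $V_F\ge V^Q>0$.

Define $t$, $T$, and $E$ for this equilibrium as in Appendix F. Since $V_F>0$, we have $t>0$. By Lemma 1, every user who receives traffic has $\pi_i=t$. So only users with $v_i\ge t$ receive traffic, and those with $v_i>t$ are fully served.

The cap in Step 1 keeps a constant price vector constant. For the idle option it gives

$$\mathbb E[\,t\cdot(\text{idle capacity})\mid E\,]\le\eta k. \tag{14}$$

In particular, almost surely no capacity is idle on the event $t=T$.

Let $\bar D=\sum_{v_i\ge T}d_i$. For small $\eta$, total traffic on $E$ is at most $\bar D$. Letting $\eta\downarrow0$ in (14) gives $\bar D\ge k$ and $V_F\le T\bar a$, where $\bar a=\min\{K,\bar D-k\}$. Since $T\bar a\le V^Q$,

$$V_F=T\bar a=V^Q.$$

Theorem 4 gives the profit $V^*$ under hybrid prices. The sequence $a_l$ is nondecreasing, so $v_la_l\le V^*$. Also $\delta_la_l\le V^Q$, so $V^*\le IV^Q$. For sharpness, take ample $K$, $v_l=\rho^{-l}$, and $D_l=k+\rho^l$. Then $V^Q=1$ and $V^*\to I$ as $\rho\to\infty$. This proves (i).

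**The rivals.** Put $\bar m=\min\{K,\bar D\}$ and $\theta=T\bar a/\bar m\le T$. We show that $\tau_F\le\theta\le\tau_H$.

Suppose $\tau_F>\theta$. Almost every link posts at least $\tau_F$, and $\tau_F\le T$. By posting a price in $(\theta,\tau_F)$, the major MNO sells at least $\bar m$. It then earns more than $\theta\bar m=V_F$, which is impossible.

Next let $m(w)=\min\{K,D(w)\}$ and $a(w)=\min\{K,(D(w)-k)^+\}$. For $w<T$ we have $D(w)\ge\bar D\ge k$. Hence $m(w)\ge\bar m$ and $m(w)-a(w)\le\bar m-\bar a$. Therefore

$$V^*\ge\int_0^Ta(w)\,dw\ge\int_0^\theta m(w)\,dw+(T-\theta)\bar m-T(\bar m-\bar a)=\int_0^\theta m(w)\,dw.$$

In almost every state of the hybrid equilibrium,

$$V^*\le\pi\cdot x\le\int_0^{\max_i\pi_i}m(w)\,dw.$$

Since $m(w)>0$ on $[0,T)$, it follows that $\max_i\pi_i\ge\theta$. A link that quotes $\theta$ to all users can therefore always sell. So $\tau_H\ge\theta$, which proves (ii).

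**The users.** Under free tethering, users with $v_i>T$ are fully served. Users with $v_i\ge T$ receive at least $k+\bar a$ in total. Indeed, if $t<T$, they receive $\bar D$. If $t=T$, they receive $k$ from the rivals and at least $V_F/T=\bar a$ from the major MNO. Social welfare is thus at least

$$\int_T^\infty D(w)\,dw+T(k+\bar a)\ge W(k)+V_F.$$

The users' expected payoff is therefore at least $W(k)-k\tau_F$.

Under hybrid prices, social welfare is at most $W(K+k)=W(k)+V^*$. The users' expected payoff is therefore at most $W(k)-k\tau_H$. Part (iii) now follows from (ii). ∎
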